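# A Short Proof of the Phase Transitions in Planted Tensor Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Zhang determined the statistical and computational thresholds for detecting and recovering a constant or rank-one cluster in a Gaussian tensor. We give a short, self-contained proof of these phase diagrams from the same two hardness conjectures. One second moment estimate gives both detection lower bounds, and one rounding step replaces four recovery algorithms. All the hardness results come from a single reduction, which guesses $d$ planted vertices, turns edges into Gaussians and applies one linear map. For the rank-one model, hardness needs a condition on the permitted spread of the entries, which we make explicit.

## 1. Introduction

Measurements indexed by several factors, such as subjects, tissues and genes, form a tensor. A basic task is to find a small block of it that differs from the background. Luo and Zhang (2022), cited below as [LZ], study this task in the model
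$$\mathcal Y=\mathcal X+\mathcal Z\in(\mathbb R^n)^{\otimes d},$$
where $d\ge2$ is fixed and $\mathcal Z$ has independent $N(0,1)$ entries. Their main result divides the parameters into impossible, hard and easy regions. The purpose of this paper is to simplify its proof.

### 1.1. Problem Formulations

In **constant high-order clustering (CHC)**, the signal is
$$\mathcal X=\lambda'\,\mathbf 1_{I_1}\circ\cdots\circ\mathbf 1_{I_d},\qquad |I_i|=k,\quad \lambda'\ge\lambda .$$
In **rank-one high-order clustering (ROHC)**, it is $\mathcal X=\mu' v_1\circ\cdots\circ v_d$ with $\mu'\ge\mu$ and each $v_i$ in
$$\mathcal V_{n,k}=\big\{v\in\mathbb S^{n-1}:\ k/C_1\le\|v\|_0\le k,\ \ k^{-1/2}\le|v(a)|\le C_2k^{-1/2}\text{ whenever }v(a)\neq0\big\}.$$
Here $C_1,C_2>1$, and $I_i$ denotes the support of $v_i$. We put $\mu=\lambda k^{d/2}$, so every CHC signal is an ROHC signal.

- **Detection** ($\mathrm{CHC}_D$, $\mathrm{ROHC}_D$): test $\mathcal X=0$ against the signal class. The risk is the Type-I error plus the largest Type-II error.
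- **Recovery** ($\mathrm{CHC}_R$, $\mathrm{ROHC}_R$): output $(I_1,\dots,I_d)$. The risk is the largest error probability over the class.

A procedure is *reliable* if its risk tends to $0$.

### 1.2. Main Results

Fix $\alpha\in[0,1]$ and $\beta\in\mathbb R$, and take any parameter sequence with
$$n\to\infty,\qquad 1\le k<n,\qquad k=n^{\alpha+o(1)},\qquad \lambda=n^{-\beta+o(1)}.$$
The thresholds are as follows.

| | $\mathrm{CHC}_D$ | $\mathrm{CHC}_R$ | $\mathrm{ROHC}_D$, $\mathrm{ROHC}_R$ |
|---|---|---|---|
| $\beta^s$ | $d(\alpha-\frac12)\vee\frac{(d-1)\alpha}2$ | $\frac{(d-1)\alpha}2$ | $\frac{(d-1)\alpha}2$ |
| $\beta^c$ | $d(\alpha-\frac12)_+$ | $(d-1)(\alpha-\frac12)_+$ | $\frac d2(\alpha-\frac12)_+$ |

**Theorem 1 (Phase transitions in CHC).** *The following hold for $\mathrm{CHC}_D$ and $\mathrm{CHC}_R$.*

*(i) If $\beta>\beta^s$, the risk of every procedure tends to $1$.*

*(ii) If $\beta^c<\beta<\beta^s$, a reliable procedure exists, but the risk of every polynomial-time procedure tends to $1$. The last assertion assumes Conjecture 2 for recovery with $\alpha>1/2$, and Conjecture 1 otherwise (see Section 5.1).*

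*(iii) If $\beta<\beta^c$, a reliable polynomial-time procedure exists.*

**Theorem 2 (Phase transitions in ROHC).** *Statements (i)–(iii) hold for $\mathrm{ROHC}_D$ and $\mathrm{ROHC}_R$. The hardness assertion in (ii) assumes Conjecture 1 and that $C_2$ is large enough, in the sense of Remark 1.*

These are Theorems 1 and 2 of [LZ], with the limiting risk in the hard region raised from at least $1/2$ to $1$. We attain the upper bounds with simpler procedures than those named there.

**Remark 1 (The constant $C_2$).** [LZ] leave $C_2$ unspecified. Their reduction (Lemma 2) assumes $k<n/C$ for a large $C$, and its proof checks only the lower bound on the nonzero entries. As written, it therefore treats $C_2=\infty$. We also check the upper bound, under the following condition.

> **(F)** Either $\alpha<1$ and $C_2$ is a constant larger than $\lceil 1/(2-2\alpha)\rceil$, or $\alpha=1$, $C_2\ge2\log n$ and $k\le\delta n$ for a small $\delta=\delta(d,C_1)>0$.

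For $\alpha\le1/2$ this is no restriction. Hardness persists when $C_2$ increases, so $C_2=\infty$ is covered. We do not prove ROHC hardness outside (F), in particular for $\alpha=1$ with bounded $C_2$. All other assertions hold for every $C_2\in(1,\infty]$.

### 1.3. Comparison with the Original Proof and Our Contributions

**(Statistical lower bounds)** [LZ] use a truncated second moment for CHC (their Lemmas 3–7) and a stopped random walk for ROHC (Lemmas 8–9). We choose priors whose overlap is a sum of independent bounded variables. Once the overlap is centered, Hoeffding's lemma handles both models.

**(Algorithms)** Contracting the tensor against rough estimates of the $v_i$ and thresholding already recovers the support. This replaces two combinatorial searches, power iteration and aggregated SVD. For dense CHC, the all-ones vector is a good enough estimate.

**(Reductions)** [LZ] build three reductions from rejection kernels, block averaging, symmetry breaking, diagonal hiding and iterated reflection cloning (Lemmas 2 and 14–18). We use the fact that the risk is a worst case over signals. An algorithm can therefore be run on independent copies of one signal until its error is superpolynomially small. We can then afford to try every way of cutting the vertex set into $d$ intervals, and one cut splits the planted set exactly evenly. No diagonal entries or random cluster sizes arise. The reduction calls the algorithm polynomially many times rather than once, which suffices for the theorems.

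**(From recovery to detection)** [LZ] verify an estimated support by power iteration (Lemmas 10 and 19). We only check that it avoids coordinates known to be empty.

### 1.4. Related Literature

The matrix case was developed by Butucea and Ingster (2013), Ma and Wu (2015), Cai, Liang and Rakhlin (2017), and Brennan, Bresler and Huleihel (2018). Sample splitting followed by projection appears in Cai, Liang and Rakhlin (2017) and in [LZ]. Unfolding is the method of Richard and Montanari (2014) and Zhang and Xia (2018). Summing slices is the analogue of the degree count of Kučera (1995).

Several parts of our reduction are borrowed.

- Restricting to an off-diagonal block goes back to Berthet and Rigollet (2013).
- Mapping edges to Gaussians is due to Ma and Wu (2015). Our Lemma 1 implements it by the classical reflection coupling.
- Gaussian cloning is from Brennan, Bresler and Huleihel (2018).
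- The closest precedent is Brennan and Bresler (2020). Their dense Bernoulli rotations apply a contraction, for instance of Hadamard type, and then restore the noise. They also enumerate tuples of planted vertices, in order to complete a tensor. They start from $k$-partite conjectures, whereas we keep the conjectures of [LZ].

Among later papers, Chen, Sheehan and Zadik (2024) adapt the Brennan–Bresler reduction to sparse tensor PCA. Hirahara and Shimizu (2024) amplify hardness for planted clique itself. Goswami and Mukherjee (2026) obtain finer risk asymptotics for subtensor detection using truncated likelihoods.

### 1.5. Organization

Section 2 fixes conventions. Sections 3 and 4 state the recovery and detection bounds, which are proved in Appendices A and B. Section 5 proves hardness, and Section 6 concludes. Theorems 1 and 2 are the combination of Theorems 3–7.

## 2. Notation and Definitions

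We write $\mathbb P_{\mathcal X}$ for the law of $\mathcal Y$, TV for total variation distance, and $\|\cdot\|$ for the Euclidean or operator norm. Also $x_\pm=\max(\pm x,0)$, and "w.h.p." means with probability tending to one. Throughout, $n$ is large. As in [LZ], procedures may depend on the parameters, evaluate explicit expressions exactly and sample Gaussians.

Besides Hoeffding's lemma, Hoeffding's inequality and Gaussian tail bounds, we use one standard fact (Davidson and Szarek, 2001, Theorem II.13). For $n\le m$, all $n$ singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$.

## 3. Cluster Recovery: Statistical Limits and Algorithms

**Theorem 3 (Lower bound for recovery).** *If $\lambda^2k^{d-1}\to0$, the risk of every estimator tends to $1$ in both models. This applies when $\beta>(d-1)\alpha/2$.*

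**Algorithm 1 (Contract and threshold).**

1. Draw a fresh noise tensor $\mathcal Z'$. Put $\mathcal A=(\mathcal Y+\mathcal Z')/\sqrt2$ and $\mathcal B=(\mathcal Y-\mathcal Z')/\sqrt2$.
2. Choose unit vectors $u_1,\dots,u_d$ by one of three rules.
   - *Search:* maximize $\langle\mathcal A,u_1\circ\cdots\circ u_d\rangle$ over unit vectors with at most $k$ nonzero entries, all of equal magnitude.
   - *Unfolding:* let $u_i$ be a top left singular vector of the $n\times n^{d-1}$ mode-$i$ unfolding of $\mathcal A$.
   - *Averaging:* let $u_i=\mathbf 1/\sqrt n$.
3. Contract $\mathcal B$ with $u_j$ in every mode $j\ne i$ to get $y_i\in\mathbb R^n$. Output $\hat I_i=\{a:|y_i(a)|>2\sqrt{\log n}\}$.

We also use *entrywise thresholding*, which outputs the coordinate projections of $\{\mathbf a:|\mathcal Y_{\mathbf a}|>\sqrt{2(d+1)\log n}\}$. Only the search rule needs more than polynomial time.

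**Theorem 4 (Upper bounds for recovery).** *Each procedure below outputs empty sets w.h.p. when $\mathcal X=0$. Each is reliable under the stated condition, where $C=C(d,C_1)$.*

| Procedure | Model | Condition | Holds when |
|---|---|---|---|
| Search | both | $\mu\ge C\sqrt{k\log n}$ | $\beta<(d-1)\alpha/2$ |
| Unfolding | both | $\mu\ge Cn^{d/4}\sqrt{\log n}$ | $\beta<\frac d2(\alpha-\frac12)$ |
| Averaging | CHC | $\lambda\ge C(\sqrt n/k)^{d-1}\sqrt{\log n}$ | $\beta<(d-1)(\alpha-\frac12)$ |
| Entrywise | both | $\lambda\ge C\sqrt{\log n}$ | $\beta<0$ |

## 4. Cluster Detection: Statistical Limits and Algorithms

**Theorem 5 (Lower bounds for detection).** *If $\lambda^2k^{d-1}\to0$, the risk of every test for ROHC tends to $1$. If also $\lambda^2(k^2/n)^d\to0$, the same holds for CHC. In each model this applies when $\beta>\beta^s$.*

**Theorem 6 (Upper bounds for detection).** *Under any condition of Theorem 4, rejecting when the output is nonempty is a reliable test. For CHC, thresholding the sum of all entries is reliable if $\lambda^2(k^2/n)^d\to\infty$, and hence when $\beta<d(\alpha-\frac12)$.*

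## 5. Computational Lower Bounds

**Theorem 7.** *In each of the four problems, suppose that $\beta^c<\beta<\beta^s$ and that the hardness assumptions of Theorem 1 or 2 hold. Then the risk of every polynomial-time procedure tends to $1$.*

### 5.1. Hypergraphic Planted Clique and Dense Subgraph

To sample $G\sim\mathcal G(N,\kappa,\theta)$, choose a uniform $\kappa$-set $K\subset[N]$. Each $d$-subset of $[N]$ is then independently an edge, with probability $(1+\theta)/2$ if it lies in $K$ and $1/2$ otherwise.

**Conjecture 1 (Planted clique detection).** *If $\limsup\log_N\kappa<1/2$, every sequence of polynomial-time tests of $\theta=0$ against $\theta=1$ satisfies $\liminf(\text{Type-I}+\text{Type-II error})\ge1/2$.*

**Conjecture 2 (Planted dense subgraph recovery).** *Suppose that $0<\theta\le1-\Omega(1)$, $\liminf\log_N\kappa\ge1/2$ and $\limsup\log_N(\kappa^{d-1}\theta)<(d-1)/2$. Then every sequence of polynomial-time estimators satisfies $\liminf\mathbb P(\hat K\ne K)\ge1/2$.*

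These are the conjectures of [LZ], the second restricted to background density $1/2$. To contradict either one, it suffices to succeed for infinitely many $N$.

### 5.2. The Reduction

Given $\theta\in(0,1]$, put $\xi=\theta/(2\log n)$ and $T=\lceil\log^2n\rceil$.

**Lemma 1.** *There is an efficient randomized map that sends $\mathrm{Bern}(\frac12)$ exactly to $N(0,1)$, and sends $\mathrm{Bern}(\frac{1+\theta}2)$ to within $n^{-\omega(1)}$ of $N(\xi,1)$ in TV.*

*Proof.* Encode the bit as $b=\pm1$, so that $\mathbb Eb$ is $0$ or $\theta$. Let $\varphi$ be the standard normal density and $J=\{x:|x-\xi/2|\le\log n\}$. Set
$$\Delta(x)=\theta^{-1}\big(\varphi(x-\xi)-\varphi(x)\big)\mathbf 1_J(x).$$
Then $\Delta(\xi-x)=-\Delta(x)$. Since $\varphi(x-\xi)/\varphi(x)=e^{\xi(x-\xi/2)}$ and $e^{\theta/2}-1\le\theta$, we also have $|\Delta|\le\varphi$.

Draw $g\sim N(0,1)$. Output $\xi-g$ with probability $(b\Delta(g))_-/\varphi(g)$, and output $g$ otherwise. Given $b$, the output has density
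$$\varphi-(b\Delta)_-+(b\Delta)_+=\varphi+b\Delta.$$
Averaging over $b$ gives $\varphi$ or $\varphi+\theta\Delta$. The latter equals the $N(\xi,1)$ density on $J$, and $J^c$ has $N(\xi,1)$-probability $n^{-\omega(1)}$. ∎

A *cut* is a sequence of integers $0=c_0<c_1<\dots<c_d\le N$. There are at most $N^d$ cuts. When $|K|=ds$, the *correct* cut takes $c_i$ to be the $(is)$-th smallest element of $K$. For this cut, $K_i=K\cap(c_{i-1},c_i]$ has exactly $s$ elements, one of which is $c_i$.

**Algorithm 2 (Reduction).** The input is a hypergraph on $[N]$ with $N\le n$, a cut, a number $\ell\ge1$, and $n\times N$ matrices $U_1,\dots,U_d$ of norm at most $\sqrt{2\ell}$.

1. Form $\mathcal W\in(\mathbb R^N)^{\otimes d}$. If $a_i\in(c_{i-1},c_i]$ for all $i$, obtain $\mathcal W_{a_1\dots a_d}$ by applying Lemma 1 to the edge indicator of $\{a_1,\dots,a_d\}$. Fill the other entries with fresh $N(0,1)$ variables.
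2. Let $U$ consist of $T$ copies of $(T(2\ell)^d)^{-1/2}\,U_1\otimes\cdots\otimes U_d$, stacked vertically. Then $\|U\|\le1$.
3. Output $(\mathcal Y_1,\dots,\mathcal Y_T)=U\mathcal W+g$, where $g\sim N(0,I-UU^\top)$ is independent.

**Lemma 2.** *If $G\sim\mathcal G(N,ds,0)$, then for each cut the outputs are independent samples from $\mathbb P_0$. If $G\sim\mathcal G(N,ds,\theta)$, then given $K$, the outputs for the correct cut are within $o(1)$ in TV of $T$ independent samples from $\mathbb P_{\mathcal X}$, where*
$$\mathcal X=\sigma\,(U_1\mathbf 1_{K_1})\circ\cdots\circ(U_d\mathbf 1_{K_d}),\qquad \sigma=\frac{\xi}{\sqrt{T(2\ell)^d}}=\theta\,\ell^{-d/2}n^{o(1)}.\tag{1}$$

*Proof.* The intervals are disjoint, so different entries of $\mathcal W$ use different edges. By Lemma 1, $\mathcal W$ is pure noise in the first case. In the second, it is within $N^dn^{-\omega(1)}$ in TV of $\xi\,\mathbf 1_{K_1}\circ\cdots\circ\mathbf 1_{K_d}$ plus noise. Finally, line 3 maps $N(x,I)$ to $N(Ux,I)$ for every $x$. ∎

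### 5.3. Proof of Theorem 7

Call a signal *padded* if $I_1\subset[1,n/2]$. Steps 1–3 prove hardness of detection even when the alternative contains only padded signals. Steps 4 and 5 treat recovery.

For either detection problem, $\beta^c<\beta^s$ forces $\beta^s=(d-1)\alpha/2$. Fix $\gamma$ with
$$2\beta^c/d<\gamma<2\beta/d,$$
so that $0<\gamma<\alpha$. Let $\ell$ be the power of two in $[n^\gamma,2n^\gamma)$, and set
$$\theta=1,\qquad s=\lfloor k/\ell\rfloor,\qquad \kappa=ds,\qquad m=\lfloor n/(3\ell)\rfloor .$$
Then $\kappa=n^{\alpha-\gamma+o(1)}$ and $m=n^{1-\gamma+o(1)}$. Also $s\ell\le k$, $s\ell/k\to1$, and $\sigma=n^{-\gamma d/2+o(1)}\ge\lambda$.

**Step 1: the matrices for CHC.** Take $N=m$. Since $\gamma>2\alpha-1$, we have $\lim\log_N\kappa<1/2$.

Let $U_i$ be a $0/1$ matrix whose columns have disjoint supports in $[1,n/2]$. Each column has $\ell$ ones, except column $c_i$, which has $\ell+(k-s\ell)<2\ell$ ones. This uses at most $(m+1)\ell\le n/2$ rows, and $\|U_i\|\le\sqrt{2\ell}$. For the correct cut, $U_i\mathbf 1_{K_i}$ is the indicator of exactly $k$ coordinates. So (1) is a padded CHC signal.

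**Step 2: the matrices for ROHC.** Take $N=m\ell$. Since $\gamma>\alpha-1/2$, again $\lim\log_N\kappa<1/2$.

Let $H$ be the Sylvester–Hadamard matrix of order $\ell$, which has entries $\pm1$ and satisfies $H^\top H=\ell I$. Let each $U_i$ be $I_m\otimes H$ with zero rows appended. For the correct cut, $w_i=U_i\mathbf 1_{K_i}$ is an integer vector with $\|w_i\|^2=s\ell$. Hence $v_i=w_i/\sqrt{s\ell}$ is a unit vector with at most $k$ nonzero entries, each of magnitude at least $k^{-1/2}$.

The other two constraints depend on how $K$ meets the $m$ blocks of length $\ell$. Put $p=\kappa/m\le4dk/n$.

- Let $R=\lceil1/(2-2\alpha)\rceil$ if $\alpha<1$, and $R=\lceil\log n\rceil$ if $\alpha=1$. Under (F), $p^R\le n^{-1/2+o(1)}$. The probability that some block contains more than $R$ points of $K$ is at most $mp^{R+1}=\kappa p^R\to0$. If no block does, then $\|v_i\|_\infty\le R/\sqrt{s\ell}\le C_2/\sqrt k$.
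- The expected number of points of $K$ that share a block with another is at most $\kappa p$. With probability at least $3/4$, there are at most $4\kappa p$ of them. Every other point of $K_i$ contributes $\ell$ nonzero entries to $w_i$. Since $p\to0$ or $p\le4d\delta$, this gives $\|v_i\|_0\ge(1-4dp)s\ell\ge k/C_1$.

Finally, $\sigma(s\ell)^{d/2}\ge\mu$ because $\sigma/\lambda\to\infty$. So (1) is a padded ROHC signal with probability at least $3/4-o(1)$ over $K$.

**Step 3: detection.** Suppose that, for some $\varepsilon>0$ and infinitely many $n$, a polynomial-time test $\phi$ has risk at most $1-\varepsilon$ on padded signals. For every cut, run Algorithm 2, draw fresh noise tensors $\mathcal Z_t$, and compute
$$D=\frac1T\sum_{t=1}^T\big(\phi(\mathcal Y_t)-\phi(\mathcal Z_t)\big).$$
Declare that a clique is planted if $D>\varepsilon/2$ for some cut.

Without a planted clique, the summands for each cut are independent and centered. By Hoeffding's inequality, the Type-I error is at most $N^de^{-\varepsilon^2T/8}\to0$.

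With a planted clique, condition on a $K$ for which (1) is a padded signal, and take the correct cut. Up to $o(1)$ in TV, the summands are independent with mean at least $\varepsilon$. So $D>\varepsilon/2$ w.h.p.

The total error is at most $1/4+o(1)$. The running time is polynomial in $N$, since $N\ge n^{1-\gamma+o(1)}$. This contradicts Conjecture 1.

**Step 4: recovery in ROHC, and in CHC with $\alpha\le1/2$.** In these cases, recovery and detection have the same thresholds. Suppose a polynomial-time estimator has risk at most $1-2\varepsilon$ for infinitely many $n$. Permute the first-mode indices of $\mathcal Y$ uniformly at random, run the estimator, and undo the permutation. Reject if
$$|\hat I_1|\ge k/C_1\quad\text{and}\quad\hat I_1\subset[1,n/2].$$
The signal class is invariant under permutations, so this test rejects with probability at least $2\varepsilon$ on each padded signal.

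Under $\mathbb P_0$, the permuted tensor is independent of the permutation. Thus $\hat I_1$ is uniform given its size, and the test rejects with probability at most $2^{-k/C_1}\to0$. Its risk on padded signals is therefore at most $1-\varepsilon$ infinitely often, contrary to Step 3.

**Step 5: recovery in CHC with $\alpha>1/2$.** Now
$$(d-1)(\alpha-\tfrac12)<\beta<(d-1)\alpha/2,$$
so $\alpha<1$. Take $N=n$, $s=k$, $\kappa=dk$, $\ell=1$, and let each $U_i$ be the identity. Choose $\theta=n^{-\beta+o(1)}$ so that $\sigma=\lambda$. The lower bound on $\beta$ places $\mathcal G(N,\kappa,\theta)$ in the range of Conjecture 2.

Suppose a polynomial-time estimator has risk at most $1-\varepsilon$ for infinitely many $n$. Run it on all $T$ outputs for all cuts, and list the unions $\hat I_1\cup\dots\cup\hat I_d$ that have size $\kappa$. By Lemma 2, the list contains $K$ with probability at least $1-(1-\varepsilon)^T-o(1)$. Return a listed set that spans the most edges.

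It remains to check that w.h.p. $K$ spans more edges than every other $\kappa$-set $K'$. Let $a=|K\setminus K'|$. Each of the two sets contains the same number $M\ge\frac ad\binom{\kappa-1}{d-1}$ of $d$-subsets not contained in the other. The difference of their edge counts is a signed sum of $2M$ independent bits, and its mean is $\theta M/2$. By Hoeffding's inequality, it is nonpositive with probability at most $e^{-\theta^2M/4}$. The union bound over $K'$ is
$$\sum_{a\ge1}\Big(n^2\exp\Big\{-\frac{\theta^2}{4d}\binom{\kappa-1}{d-1}\Big\}\Big)^a\to0,$$
because $\theta^2\kappa^{d-1}=n^{(d-1)\alpha-2\beta+o(1)}$ grows polynomially. So we recover $K$ w.h.p., contradicting Conjecture 2. ∎

## 6. Discussion and Future Work

Steps 1 and 2 explain why the computational detection thresholds of the two models differ by a factor of two. In both, spreading a vertex over $\ell$ coordinates costs a factor $\ell^{-d/2}$ in signal. For constant signals, a block of $\ell$ coordinates carries one vertex. When signs are allowed, it carries $\ell$ vertices, one for each column of $H$.

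If $K$ met every block at most once, Step 2 would produce vectors whose nonzero entries all have the same magnitude. It would be interesting to remove condition (F) using Conjecture 1 alone.

[LZ] also prove refinements of the phase diagrams that track logarithmic factors, unequal side lengths and the sharp constant for CHC detection. Their Theorems 1 and 2 do not need these, and we have not revisited them.

## Appendix A. Proofs of the Recovery Bounds

### A.1. Proof of Theorem 3

It suffices to treat CHC. There are $M\ge n/2$ sets of size $k$ whose pairwise symmetric differences have size $2$. Indeed, take either all $k$-sets containing $[k-1]$ or all $k$-subsets of $[k+1]$, whichever family is larger.

Use these sets as $I_1$, with $I_2,\dots,I_d$ fixed and $\lambda'=\lambda$. The resulting signals satisfy
$$\mathrm{TV}(\mathbb P_{\mathcal X_j},\mathbb P_{\mathcal X_1})\le\|\mathcal X_j-\mathcal X_1\|\le\lambda\sqrt{2k^{d-1}}\to0 .$$
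The $M$ success events of an estimator are disjoint. Its average success probability is therefore at most $1/M+o(1)$. ∎

### A.2. Proof of Theorem 4

**Entrywise thresholding.** W.h.p. all noise entries are at most $\sqrt{2(d+1)\log n}$ in magnitude. Nonzero signal entries have magnitude at least $\lambda$, so both claims follow.

**Rounding.** In Algorithm 1, $\mathcal A$ and $\mathcal B$ are independent, with standard Gaussian noise and mean $\mathcal X/\sqrt2$. Write this mean as $\nu\,v_1\circ\cdots\circ v_d$, where $\nu=0$ or $\nu\ge\mu/\sqrt2$. Given $\mathcal A$,
$$y_i=\nu\prod_{j\ne i}\langle u_j,v_j\rangle\,v_i+g_i,\qquad g_i\sim N(0,I).$$
With probability at least $1-2d/n$, every $\|g_i\|_\infty$ is at most $2\sqrt{\log n}$. On this event the output is empty if $\nu=0$, and it is the true support if
$$\nu\prod_{j\ne i}|\langle u_j,v_j\rangle|>4\sqrt{k\log n}\qquad\text{for all }i.\tag{2}$$
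We check (2) for each rule.

**Averaging.** In CHC, $\langle u_j,v_j\rangle=\sqrt{k/n}$. So (2) follows directly from the stated condition.

**Search.** There are at most $(3n)^{dk}$ candidates. So w.h.p. the noise contributes at most $2\sqrt{dk\log(3n)}$ in magnitude to each value of the objective. The normalized sign vector of $v_j$ is admissible, and its inner product with $v_j$ is at least $\sqrt{\|v_j\|_0/k}\ge C_1^{-1/2}$. Hence the maximizer satisfies
$$\nu\prod_{j}\langle u_j,v_j\rangle\ge\nu C_1^{-d/2}-4\sqrt{dk\log(3n)}.$$
Since $|\langle u_i,v_i\rangle|\le1$, this gives (2) for large $C$.

**Unfolding.** Put $m=n^{d-1}$. The mode-$i$ unfolding is $A=\nu v_iw^\top+G$, where $\|w\|=1$ and $G$ is standard Gaussian. Then $AA^\top-mI=\nu^2v_iv_i^\top+E$, and w.h.p.
$$\|E\|\le2\nu\|Gw\|+\|GG^\top-mI\|\le4\nu\sqrt n+8n^{d/2}\le\nu^2/4 .$$
Here we used $Gw\sim N(0,I)$ and the singular value bound of Section 2 with $t=\sqrt n$. Comparing the quadratic form of $AA^\top$ at $u_i$ and at $v_i$ gives
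$$\nu^2\langle u_i,v_i\rangle^2\ge\nu^2-2\|E\|\ge\nu^2/2.$$
Now (2) follows from $n^{d/4}\ge\sqrt k$. ∎

## Appendix B. Proofs of the Detection Bounds

### B.1. Proof of Theorem 5

Put a prior on $\mathcal X=\lambda\,x\circ\cdots\circ x$ as follows.

- For ROHC, $x$ has independent uniform signs on $[k]$ and is zero elsewhere.
- For CHC, fix $k$ disjoint blocks of size $\lfloor n/k\rfloor$. Choose one point uniformly and independently from each, and let $x$ be the indicator of these points.

Let $L$ be the likelihood ratio of the mixture with respect to $\mathbb P_0$. Every test has risk at least $1-\frac12\sqrt{\mathbb E_0L^2-1}$, so it suffices to show that $\mathbb E_0L^2\to1$. For an independent copy $x'$ of $x$, the Gaussian moment generating function gives
$$\mathbb E_0L^2=\mathbb E\exp(\lambda^2W^d),\qquad W=\langle x,x'\rangle .$$

In both models, $W$ is a sum of $k$ independent variables in $[-1,1]$. Its mean $h$ is $0$ for ROHC and at most $2k^2/n$ for CHC. Since $|W-h|\le k$,
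$$W^d\le2^{d-1}\big(h^d+k^{d-2}(W-h)^2\big).$$
Hoeffding's lemma gives $\mathbb Ee^{t(W-h)}\le e^{kt^2/2}$. So for $0\le a<1/2$ and an independent $g\sim N(0,1)$,
$$\mathbb Ee^{a(W-h)^2/k}=\mathbb Ee^{g\sqrt{2a/k}\,(W-h)}\le\mathbb Ee^{ag^2}=(1-2a)^{-1/2}.$$
Taking $a=2^{d-1}\lambda^2k^{d-1}$, we obtain
$$1\le\mathbb E_0L^2\le\frac{\exp(2^{d-1}\lambda^2h^d)}{\sqrt{1-2^d\lambda^2k^{d-1}}}\longrightarrow1.\qquad∎$$

### B.2. Proof of Theorem 6

The first assertion is immediate from Theorem 4. For the second, $n^{-d/2}\sum_{\mathbf a}\mathcal Y_{\mathbf a}$ is Gaussian with variance $1$. Its mean is $0$ under the null, and at least $b=\lambda k^dn^{-d/2}\to\infty$ under every CHC signal. Rejecting when it exceeds $b/2$ has risk at most $2e^{-b^2/8}\to0$. ∎
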